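# Tight Multi-Pass Space Bounds for Hybrid Frequency Moments of Nonnegative Matrices under Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganguly, Bansal and Dube showed that the hybrid moment $F_{p,q}(A)=\sum_j(\sum_i|A_{i,j}|^p)^q$ of an $n\times n$ matrix, given as a stream of increments and decrements, can be estimated in $\tilde O(n^{1-1/q})$ space for $p\in[0,2]$ and $q\in(1,2]$. For $p<2$, the known matching lower bound uses negative entries, whereas the matrices in the motivating application are tables of counts. We determine, up to polylogarithmic factors, how much space nonnegativity saves, for fixed $p,q$, constant accuracy and polynomially bounded streams.

With one pass it saves nothing unless $p=1$. With two passes it saves a polynomial factor exactly when $1-(q-1)/q^2<p<2q/(2q-1)$. We find the optimal exponent and show that polylogarithmically many passes do no better than two. The multi-pass bounds extend to rectangular matrices, to every $q>1$ and to large approximation factors.

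## 1 Introduction

Suppose that a network monitor keeps track of open connections. It adds one to $A_{i,j}$ when source $i$ opens a connection to destination $j$, and subtracts one when the connection closes. A destination under a distributed attack then appears as a column with many nonzero entries. Such columns dominate the *hybrid frequency moments*, which for a $d\times n$ matrix with columns $A_1,\dots,A_n$ are given by

$$F_p(A_j)=\sum_{i=1}^d|A_{i,j}|^p,\qquad F_{p,q}(A)=\sum_{j=1}^nF_p(A_j)^q\qquad(0^0=0).$$

For square matrices, $p\in[0,2]$ and $q\in(1,2]$, Ganguly, Bansal and Dube [11] estimate $F_{p,q}$ in one pass and $\tilde O(n^{1-1/q})$ space. For arbitrary integer matrices this is optimal [14]. The monitor's matrix, however, is never negative, and this can matter greatly. For a nonnegative matrix, $F_{1,q}$ is the $q$th moment of the vector of column sums, which takes only $\tilde O(1)$ space when $q\le2$. We ask how far this saving extends beyond $p=1$.

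**Data stream model.** The matrix starts at zero, and an update $(i,j,\Delta)$ adds the integer $\Delta$ to $A_{i,j}$. In a *nonnegative stream*, also called a strict turnstile stream, no entry is ever negative. In a *signed stream* there is no such restriction.

The parameters $p\in[0,2]$ and $q>1$ are fixed. The sum of all $|\Delta|$ is at most $(nd)^c$, for a sufficiently large constant $c=c(p,q)$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(nd)$. For $\beta\ge1$, an algorithm is *$\beta$-accurate* if, with probability at least $3/4$, its output $\hat F$ satisfies

$$F_{p,q}(A)/\beta^q\le\hat F\le F_{p,q}(A).$$

**Prior work.** The study of frequency moments began with Alon, Matias and Szegedy [1]. The moment $F_p$ of an $n$-dimensional vector takes $\tilde O(1)$ space for $p\le2$ [12, 15] and $\tilde\Theta(n^{1-2/p})$ space for $p>2$ [5, 13]. Cormode and Muthukrishnan [9] introduced hybrid moments and gave an $\tilde O(\sqrt n)$ space algorithm for $F_{0,2}$.

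Jayram and Woodruff [14] proved the lower bound $\Omega(n^{1-1/q})$ for $F_{0,q}$ and $F_{1,q}$. Their hard inputs are differences of $0/1$ matrices, so the bound applies to every $p$, but only for signed streams. Andoni, Krauthgamer and Onak [3] gave one-pass linear sketches for all positive exponents. Li, Lin, Woodruff and Zhang [16] studied large approximation factors when $p>2$.

For nonnegative matrices, a single row gives the lower bound $\Omega(n^{1-2/(pq)})$, as noted in [11]. We know of no earlier result that determines the complexity on nonnegative streams for any $p\in[0,2)\setminus\{1\}$.

**Contributions.** Put $\kappa=\min\{q,2/p\}$, with $\kappa=q$ when $p=0$, and

$$\gamma=\begin{cases}\min\{\kappa-1,\ \kappa(1-p)\}&\text{if }0\le p\le1,\\[4pt]\dfrac{\kappa(\kappa-1)(p-1)}{p\kappa-1}&\text{if }1<p\le2.\end{cases}$$

For $\beta>0$, define

$$\mathsf B^+(\beta)=\min\Big\{\frac{n^{1-1/q}}{\beta},\ \frac{n^{1-\kappa/q}\,d^{\gamma}}{\beta^{\kappa}}\Big\}.$$

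Let $\mathsf B^\pm(\beta)$ be the same expression with $\kappa-1$ in place of $\gamma$. We prove the following.

1. For $\beta\ge2$ and any number of passes from two to polylogarithmic, $\beta$-accurate estimation takes $\tilde\Theta(1+\mathsf B^+(\beta))$ space on nonnegative streams. On signed streams it takes $\tilde\Theta(1+\mathsf B^\pm(\beta))$ space.
2. For $p\ne1$ and constant $\beta$, one pass requires $\tilde\Omega(\mathsf B^\pm(1))$ space even on nonnegative streams. For square matrices this is $\tilde\Omega(n^{1-1/q})$.
3. Suppose that $p\le1$, $q\le2$ and the final entries of a nonnegative stream are at most $M$. Then constant accuracy in two passes takes $\tilde\Theta(\min\{\mathsf B^+(1),M^{(1-p)q}\})$ space.

For $d=n$, the exponent of $\mathsf B^+(1)$ is below $1-1/q$ exactly when $\gamma<(\kappa-1)/q$. For $q\le2$, this inequality gives the interval in the abstract. As an example, these are the optimal exponents of $n$ for $F_{p,2}$ on nonnegative square matrices.

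| range of $p$ | one pass | two passes |
|---|---|---|
| $0\le p\le3/4$ | $1/2$ | $1/2$ |
| $3/4\le p<1$ | $1/2$ | $2(1-p)$ |
| $p=1$ | $0$ | $0$ |
| $1<p\le4/3$ | $1/2$ | $(p-1)(4-p)/p^2$ |
| $4/3\le p\le2$ | $1/2$ | $1/2$ |

For the attack statistic $F_{0,2}$ with final counts at most $M$, two passes take $\tilde\Theta(\min\{M^2,\sqrt n\})$ space. One pass needs $\tilde\Omega(\sqrt n)$ space already for some polylogarithmic $M$.

The algorithms use standard tools. They find an important column either from its sum or from one sampled entry. Our main result is that nothing does better than these two tests.

The lower bounds use the method of information complexity and Poincaré inequalities developed in [5, 14] and by Andoni, Jayram and Pătraşcu [2]. We also average over translations, as do Andoni, Krauthgamer and Razenshteyn [4]. The new step is a chain of nonnegative columns that have the same sum and very different values of $F_p$. We show that nonnegative noise hides every link of this chain.

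## 2 Review: the Hss technique with two passes

This section collects the tools used by the algorithms. Throughout, $\ell=\lceil\log_2(2nd)\rceil$. "With high probability" means with failure probability $(2nd)^{-c'}$, for a constant $c'$ of our choice.

**Sketches.** For $p\in[0,2]$, the moment $F_p$ of a signed stream can be estimated to relative error $\eta$, with high probability, in $\tilde O(\eta^{-O(1)})$ space [12, 15].

Countsketch [8] with parameter $s$ uses $\tilde O(s)$ space. With high probability it estimates every coordinate of a vector $z$ to within $\|z_{-s}\|_2/\sqrt s$, where $z_{-s}$ is $z$ without its $s$ coordinates of largest magnitude. We say that it *reports* the $s$ coordinates with the largest estimated magnitude. Define

$$H_\lambda(z)=\sum_i\min\{1,z_i^2/\lambda^2\}.$$

**Lemma 1.** *If $H_\lambda(z)\le s/16$, then with high probability every $i$ with $|z_i|\ge\lambda$ is reported.*

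*Proof.* At most $s/16$ coordinates have magnitude above $\lambda$. Hence $\|z_{-s}\|_2^2\le\lambda^2s/16$, and all errors are at most $\lambda/4$. A coordinate with $|z_i|\ge\lambda$ has estimated magnitude at least $3\lambda/4$. Any coordinate with such an estimate has magnitude at least $\lambda/2$, and there are at most $s/4$ of those. ∎

**Sampling.** Hierarchical sampling over sketches (Hss) [6, 13] reduces the estimation of a sum to finding its large terms. We use the form due to Braverman and Ostrovsky [7].

Let $x_1,\dots,x_N\ge0$, let $r=\lceil\log_2N\rceil+5$, and put $J_0=[N]$. The set $J_{a+1}$ keeps each element of $J_a$ with probability $1/2$, using a fresh pairwise independent hash function. Put $X_a=\sum_{j\in J_a}x_j$. For $j\in J_a$, let $\sigma_{a,j}=-1$ if $j\in J_{a+1}$, and let $\sigma_{a,j}=1$ otherwise.

**Lemma 2** ([7]). *Suppose that for each $a<r$ the numbers $\hat x_{a,j}$, $j\in J_a$, are independent of $J_{a+1}$ given $J_a$, and satisfy $|\hat x_{a,j}-x_j|\le\min\{x_j,\eta X_a\}$. Then, with probability at least $0.9$,*

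$$\Big|X_0-\sum_{a<r}2^a\sum_{j\in J_a}\sigma_{a,j}\hat x_{a,j}\Big|\le20r\sqrt\eta\,X_0.$$

*Proof.* With $x_j$ in place of $\hat x_{a,j}$, the sum telescopes to $X_0-2^rX_r$. The set $J_r$ is empty with probability at least $31/32$. Given $J_a$, the error at level $a$ has second moment at most $4^a\eta X_a^2$. Its expected magnitude is therefore at most $\sqrt\eta X_0$. Apply Markov's inequality. ∎

Thus it suffices for the first pass to list, at every level, all $j\in J_a$ with $x_j>\eta X_a$. The second pass evaluates the listed terms to relative error $\eta$, and the other estimates are set to zero.

**Lemma 3.** *For given $\lambda$, two passes and $\tilde O(1)$ space yield, with high probability, a number between $H_\lambda(z)/2$ and $H_\lambda(z)$.*

*Proof.* Let $x_i=\min\{1,z_i^2/\lambda^2\}$. Suppose that $x_i>\eta H_\lambda(z)$, and put $\lambda'=\min\{\lambda,|z_i|\}$. Then $H_{\lambda'}(z)\le H_\lambda(z)/x_i\le1/\eta$, so Countsketch with parameter $\lceil16/\eta\rceil$ reports $i$. The same holds for the restriction of $z$ to any $J_a$. Reported coordinates are computed exactly in the second pass. Apply Lemma 2, take the median of $O(\ell)$ runs, and rescale. ∎

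## 3 Preliminaries

In this section we turn a streaming algorithm into a translation-invariant distance between matrices. Write $Q(A)=F_{p,q}(A)^{1/q}$. This function is monotone on nonnegative matrices. Since $p\le2$, it satisfies

$$Q(X+Y)\le2Q(X)+2Q(Y).\tag{1}$$

**Hellinger distance.** For distributions $\mu,\nu$, let $h^2(\mu,\nu)=\frac12\|\sqrt\mu-\sqrt\nu\|_2^2$. Total variation distance is at most $\sqrt2\,h$. Applying the same random map to both distributions does not increase $h$. We need two facts from [5].

- **(H1)** Let $\xi$ be a fair bit, and let $X$ have law $\mu_\xi$. Then $h^2(\mu_0,\mu_1)\le I(X;\xi)$.
- **(H2)** Let $\Pi(x,y)$ be the law of the transcript of a private-coin two-party protocol on inputs $x,y$. Then $h^2(\Pi(x,y),\Pi(x',y))\le2h^2(\Pi(x,y),\Pi(x',y'))$.

**Noise.** Fix a $\beta$-accurate algorithm with $P$ passes and $S$ bits of memory. It may read a random string free of charge. Put $C=2PS$.

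A *noise model* consists of distributions $\mathcal Y_a$ on nonnegative integer matrices, together with integers $N_a\ge0$. Two players, Alice and Bob, each draw $N_a$ samples from every $\mathcal Y_a$. They keep each sample on the toss of a fair coin. All these choices are independent. Let $G_A$ and $G_B$ be the sums of the samples that they keep, and let $G=G_A+G_B$.

Let $(Z^0,Z^1)$ be a random pair of integer matrices, independent of the noise. Call it *separated* if there is a fixed $\theta>0$ for which the following holds with probability at least $0.98$. Both $G+Z^0$ and $G+Z^1$ are final matrices that the algorithm must handle, and

$$\beta\,Q(G+Z^0)<\theta\le Q(G+Z^1).$$

In our applications, the entries of $G,Z^0,Z^1$ never exceed a fixed $D=(nd)^{O(1)}$ in magnitude.

**Lemma 4.** *There is an even function $\psi:\mathbb Z^{d\times n}\to[0,1]$, with $\psi(0)=0$, such that the quantity $\Psi(X)=(\mathbb E\,\psi(X))^{1/2}$, defined for random matrices $X$, has the following properties.*

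*(a) $\Psi(X+X')\le\Psi(X)+\Psi(X')$ for any jointly distributed $X,X'$.*

*(b) If $X_1,\dots,X_k$ are independent and each $X_t$ has the same law as $-X_t$, then $\Psi(\sum_tX_t)^2\le\sum_t\Psi(X_t)^2$.*

*(c) If $Y\sim\mathcal Y_a$, then $\Psi(Y)^2\le4C/(N_a+1)$.*

*(d) If $(Z^0,Z^1)$ is separated, and either $Z^0=0$ or $P=1$, then $\Psi(Z^1-Z^0)\ge1/5$.*

*Proof.* Let $K=1000ndD$, and let $[X]$ denote $X$ reduced entrywise modulo $K$ into $\{0,\dots,K-1\}$. On inputs $U,V\in\mathbb Z_K^{d\times n}$, the players run the algorithm on the following stream. Alice inserts $[U+G_A]$, and then Bob deletes $[V-G_B]$. Each uses one update per cell. On inadmissible streams, the algorithm may behave arbitrarily within its $S$ bits.

The transcript consists of the memory contents after each half of each pass, so it has $C$ bits. Let $\omega$ consist of the algorithm's random string and the noise samples, but not the players' coins. Given $\omega$, this is a private-coin protocol. Let $\Pi(U,V)$ be the joint law of $\omega$ and the transcript. Squared Hellinger distances between these laws are averages over $\omega$ of the conditional ones. For uniform $U$, define

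$$\psi(Z)=\mathbb E_U\,h^2\big(\Pi(U,U),\Pi(U+Z,U+Z)\big).$$

This function is even, because the law of $U$ is invariant under translation.

(a) Translation invariance, the triangle inequality for $h$ and Minkowski's inequality give the claim.

(b) In a Hilbert space, the squared diagonals of a quadrilateral sum to at most the sum of its squared sides. Apply this to the points indexed by $U$, $U+Z$, $U+Z+Z'$ and $U+Z'$. Averaging over $U$ gives

$$\psi(Z+Z')+\psi(Z-Z')\le2\psi(Z)+2\psi(Z').$$

The claim follows by induction on $k$. This is Enflo's argument [10].

(c) Fix $U$, and give Alice one extra sample $Y\sim\mathcal Y_a$ with its own coin. Given $\omega$ and $Y$, her $N_a+1$ coins for $\mathcal Y_a$ are independent. Their conditional mutual informations with the transcript therefore sum to at most $C$. By symmetry, each is at most $C/(N_a+1)$. Applying (H1) to the extra coin gives

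$$\mathbb E_Y\,h^2(\Pi(U,U),\Pi(U+Y,U))\le C/(N_a+1).$$

Giving the extra sample to Bob yields the same bound for $\mathbb E_Y\,h^2(\Pi(U,U),\Pi(U,U-Y))$. Average both bounds over $U$, and replace $U$ by $U+Y$ in the second. The triangle inequality through $\Pi(U+Y,U)$ proves (c).

(d) Except with probability $4Dnd/K=0.004$, all entries of $U$ lie in $[2D,K-1-2D]$. Then no reduction modulo $K$ takes place, and the inputs $(U+Z^t,U)$ produce the final matrix $G+Z^t$, for $t=0,1$. If that matrix is nonnegative, so is the whole stream.

The event $\hat F\ge(\theta/\beta)^q$ thus has probability at least $0.72$ for $t=1$, and at most $0.28$ for $t=0$. Hence

$$\mathbb E\,h^2\big(\Pi(U+Z^0,U),\Pi(U+Z^1,U)\big)\ge0.44^2/2>0.09.\tag{2}$$

If $Z^0=0$, then (H2) bounds the left side by $2\Psi(Z^1)^2$.

If $P=1$, let $\Pi_1(X)$ be the joint law of $\omega$ and Alice's message on input $X$. Bob has the same input in both laws in (2). So the left side is at most $\mathbb E\,h^2(\Pi_1(U+Z^0),\Pi_1(U+Z^1))$. Since $\Pi_1(X)$ is a marginal of $\Pi(X,X)$, this is at most $\Psi(Z^1-Z^0)^2$. ∎

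## 4 Lower bounds for estimating $F_{p,q}$, $p\in[0,2]$, $q>1$

By leaving some rows empty, we may assume that $d$ is a power of two. We may also assume that $nd$ is large and $\beta\le n$, since the claimed bounds are otherwise trivial.

**Bundles.** Let $e_{i,j}$ be the matrix with a single one in position $(i,j)$. A *$(k,u)$-bundle* is the random matrix $u\sum_{t=1}^ke_{i_t,j}$, where the column $j$ and the rows $i_1,\dots,i_k$ are uniform and independent. Its $k$ summands are called *spikes*, and its *weight* is $ku^p$.

**The chain.** The construction has three parameters, all powers of two: two sizes $m,m'\le d$ and a column sum $W\ge d$. Draw one column $j$ and one sequence of rows $i_1,\dots,i_d$, uniformly and independently. For each power of two $k$ between $m$ and $m'$, let

$$Z_k=\frac Wk\sum_{t=1}^ke_{i_t,j}.$$

All these bundles have the same column sum. We plant $Z_m$, and choose $m'$ so that $Z_{m'}$ has small weight. Put

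$$w=m(W/m)^p,\qquad L=\ell^7,\qquad b=5\beta L^2,\qquad T=w/b.$$

If $pq\le2$, take $W=d$. If $pq>2$, take the least power of two $W\ge d$ for which $T\ge dn^{1/q}$. In both cases $W=(nd)^{O(1)}$.

**The noise model.** A *type* is a pair $(k,u)$ of powers of two with $k\le d$ and $u\le W/\min\{m,m'\}$. There are $O(\ell^2)$ types. For each type, each player draws $N(k,u)$ bundles, where

$$N(k,u)=\big\lfloor\min\{x^q,\ n^{1-1/q}x,\ nd/k\}\big\rfloor,\qquad x=x(k,u)=\frac{T}{ku^p}.$$

**Lemma 5.** *Each of the following holds with probability at least $0.995$.*

*(a) No cell receives more than $L$ noise spikes, and $Q(G)\le LT$.*

*(b) A given $(k,u)$-bundle $Z$, with $k\le d$, puts at most $L$ spikes in any cell and satisfies $ku^p/L\le Q(Z)\le Lku^p$.*

*Proof.* Fix a type, write $N=N(k,u)$, and let $\nu_j$ count the noise bundles of this type in column $j$. By Chernoff bounds, with high probability every $\nu_j$ is $O(\ell)(1+N/n)$. Since $k\le d$ and $kN\le nd$, each column then receives $O(\ell d)$ spikes of this type. So with high probability each cell receives $O(\ell)$ of them. Moreover,

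$$\|\nu\|_q^q\le2N\max_j\nu_j^{q-1}=O(\ell^{q-1})\,(N+N^qn^{1-q})=O(\ell^{q-1})\,x^q.$$

Over all types, a cell receives $O(\ell^3)$ spikes. For $p\le2$ we have $(u_1+\dots+u_t)^p\le t(u_1^p+\dots+u_t^p)$. Therefore

$$Q(G)\le O(\ell^3)\sum_{\text{types}}ku^p\|\nu\|_q=O(\ell^6)\,T\le LT.$$

In (b), each cell receives $O(\ell)$ spikes with high probability, and both inequalities follow. ∎

### 4.1 Analysis

Let $\Psi$ be given by Lemma 4, and let $\phi(k,u)=\Psi(Z)^2$ for a $(k,u)$-bundle $Z$. Define

$$\Lambda(x)=\min\{n^{1-\kappa/q}x^\kappa,\ n^{1-1/q}x\}.$$

We first show that the algorithm barely notices a bundle of small weight.

**Lemma 6.** *For every type, $\phi(k,u)\le16C/\min\{\Lambda(x),\,nd/k\}$, where $x=x(k,u)$.*

*Proof.* By Lemma 4(c),

$$\phi(k,u)\le4C/\min\{x^q,\ n^{1-1/q}x,\ nd/k\}.\tag{3}$$

This suffices if $pq\le2$, since then $\kappa=q$. It also suffices if $x\ge n^{1/q}$, since then $x^q\ge n^{1-1/q}x$.

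In the remaining case, $\kappa=2/p$. Let $t$ be the least power of two with $xt^p\ge n^{1/q}$. Our choice of $W$ gives $xu^p=T/k\ge n^{1/q}$, so $t\le u$ and $(k,u/t)$ is a type. For that type, the minimum in (3) is at least $n$. By Lemma 4(a),

$$\phi(k,u)\le t^2\phi(k,u/t)\le\frac{4Ct^2}{n}\le\frac{16C}{n^{1-\kappa/q}x^\kappa}.\qquad∎$$

Next we show that the algorithm barely notices a redistribution of mass within a column. Put

$$x_k=x(1,W/k)=\frac mb\Big(\frac km\Big)^p,\qquad g(k)=\min\{\Lambda(x_k)/k,\ n\}.$$

Since $k\le d$, Lemma 6 gives

$$k\,\phi(1,W/k)\le16C/g(k).\tag{4}$$

**Lemma 7.** $\Psi(Z_m-Z_{m'})^2=O(\ell^2C)/\min\{g(m),g(m')\}$.

*Proof.* Consecutive members of the chain differ by

$$Z_k-Z_{2k}=\sum_{t=1}^k\frac W{2k}\,(e_{i_t,j}-e_{i_{k+t},j}).$$

Given $j$, the summands are independent, and each has the same law as its negative. Apply Lemma 4(b) for each $j$, average over $j$, and use Lemma 4(a) on each summand. Together with (4), this gives

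$$\Psi(Z_k-Z_{2k})^2\le4k\,\phi\big(1,W/(2k)\big)\le32C/g(2k).$$

The function $g$ is a minimum of three power functions of $k$. Its minimum over an interval is therefore attained at an endpoint. Sum over the at most $\ell$ links, using Lemma 4(a). ∎

**Lemma 8.** *Suppose that the algorithm is $\beta$-accurate on nonnegative streams whose final entries are at most $2LW/\min\{m,m'\}$. Then*

$$PS=\Omega(\ell^{-2})\cdot\min\Big\{\frac{\Lambda(m/b)}m,\ \ \Lambda\Big(\frac{(m'/m)^{p-1}}b\Big)\Big\}.$$

*Proof.* Call the minimum $\mu$, and note that $\mu\le n$. By Lemma 5 and monotonicity, the pair $(0,Z_m)$ is separated with $\theta=w/L$. Hence

$$1/5\le\Psi(Z_m)\le\Psi(Z_m-Z_{m'})+\Psi(Z_{m'}).$$

The bundle $Z_{m'}$ has $x(m',W/m')=x_{m'}/m'=(m'/m)^{p-1}/b$. So Lemma 6 gives $\Psi(Z_{m'})^2\le16C/\mu$.

Clearly $g(m)\ge\mu$. Since $\kappa\ge1$, we have $\Lambda(x_{m'})/m'\ge\Lambda(x_{m'}/m')$, so $g(m')\ge\mu$ as well. Lemma 7 now gives $1/5\le O(\ell)\sqrt{C/\mu}$. ∎

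Whenever $(m'/m)^{p-1}\ge1$, Lemma 8 implies

$$PS=\tilde\Omega\Big(\min\Big\{\frac{n^{1-1/q}}\beta,\ \ \frac{n^{1-\kappa/q}}{\beta^\kappa}\min\big\{m^{\kappa-1},\,(m'/m)^{(p-1)\kappa}\big\}\Big\}\Big).\tag{5}$$

It remains to choose the ends of the chain.

- For $p\le1$, take $m=d$ and $m'=1$. The chain gathers a spread-out column into one cell. The inner minimum in (5) equals $d^\gamma$.
- For $p>1$, take $m'=d$, and let $m$ be $d^{\kappa(p-1)/(p\kappa-1)}$ rounded down to a power of two. The chain spreads $m$ spikes over the whole column. Both terms of the inner minimum are $\Theta(d^\gamma)$.

We have proved the main lower bound.

**Theorem 1.** *Fix $p\in[0,2]$ and $q>1$. For every $\beta\ge1$, a $\beta$-accurate algorithm for $F_{p,q}$ on nonnegative $d\times n$ streams, with $P$ passes and $S$ bits, has $PS=\tilde\Omega(\mathsf B^+(\beta))$.* ∎

### 4.2 Signed streams, one pass and small entries

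The same construction handles three variants of the problem.

**Signed streams.** Take $m=m'=d$, and plant $Z=(W/d)\sum_{i=1}^d\varepsilon_ie_{i,j}$, with independent random signs $\varepsilon_i$ and a uniform column $j$. Then $Q(Z)=w$. By (1) and Lemma 5, $Q(G+Z)\ge w/2-LT\ge w/L$ with probability at least $0.995$. So $(0,Z)$ is separated. Lemma 4(b), applied for each $j$, and (4) give

$$1/25\le\Psi(Z)^2\le d\,\phi(1,W/d)\le16C/g(d).$$

Here $g(d)=\Lambda(d/b)/d=\mathsf B^\pm(b)$.

**One pass.** Let $p\ne1$ and let $\beta$ be constant. Let $R$ be the least power of two with $R^{|1-p|}\ge b$, so that $R=\tilde O(1)$. If $d<R$, then $\mathsf B^\pm(1)=\tilde O(\mathsf B^+(1))$, and the proof of Theorem 1 applies.

Otherwise take $(m,m')=(d,d/R)$ for $p<1$, and $(m,m')=(d/R,d)$ for $p>1$. The weight of $Z_{m'}$ is $w/R^{|1-p|}\le T$. On the events of Lemma 5, inequality (1) gives

$$\beta\,Q(G+Z_{m'})\le4\beta LT<w/L\le Q(G+Z_m).$$

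So $(Z_{m'},Z_m)$ is separated. As $P=1$, Lemmas 4(d) and 7 give $S=\tilde\Omega(\min\{g(m),g(m')\})$. The numbers $m,m',x_m,x_{m'}$ are all within polylogarithmic factors of $d$. Hence $S=\tilde\Omega(\Lambda(d)/d)=\tilde\Omega(\mathsf B^\pm(1))$.

If $pq\le2$, then $W=d$. The argument then uses accuracy only for final entries up to $2LR=\tilde O(1)$.

**Small entries.** Let $p\le1$ and $q\le2$, so that $\kappa=q$ and $W=d$. Let $\beta$ be constant, and suppose that the final entries are at most $M$. The bound in Theorem 2(c) below is trivial if $M<2L$. Otherwise, let $R$ be $\min\{d,M/(2L)\}$ rounded down to a power of two, and take $(m,m')=(d,d/R)$. Lemma 8 applies, and (5) becomes

$$PS=\tilde\Omega\big(\min\{n^{1-1/q},\ d^{q-1},\ R^{(1-p)q}\}\big).$$

We collect these bounds in the next theorem.

**Theorem 2.** *Fix $p\in[0,2]$ and $q>1$. Consider a $\beta$-accurate algorithm for $F_{p,q}$ with $P$ passes and $S$ bits.*

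*(a) On signed streams, $PS=\tilde\Omega(\mathsf B^\pm(\beta))$.*

*(b) If $P=1$, $p\ne1$ and $\beta$ is constant, then $S=\tilde\Omega(\mathsf B^\pm(1))$ on nonnegative streams. If $pq\le2$, this holds even when the final entries are bounded by a suitable power of $\log(nd)$.*

*(c) If $p\le1$, $q\le2$ and $\beta$ is constant, then $PS=\tilde\Omega(\min\{\mathsf B^+(1),M^{(1-p)q}\})$ on nonnegative streams whose final entries are at most $M$.* ∎

## 5 Estimating hybrid moments in two passes

We now match the multi-pass lower bounds. Write $f_j=F_p(A_j)$, and let $y_j=\sum_iA_{i,j}$ be the $j$th column sum.

A column has *profile* $(m,v)$ if at least $m$ of its entries have magnitude at least $v$. Group the entries of a nonzero column by dyadic magnitude, and take the group that contributes most to $f_j$. This gives a profile consisting of powers of two with

$$mv^p\ge f_j/L',\qquad L'=O(\ell).\tag{6}$$

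### 5.1 The FindCol data structure

The structure FindCol$(s)$, for an integer $s\ge1$, keeps the following Countsketches, each with parameter $64s$.

1. It keeps one sketch of the vector $y$ of column sums.
2. For every power of two $m\le d$, it draws $O(\ell)$ independent samples of rows. Each sample is pairwise independent with rate $1/(2m)$. For each sample, it sketches the entries of $A$ in the sampled rows.

The structure lists every column whose sum, or one of whose entries, is reported. Both its space and the length of its list are $\tilde O(s)$.

Viewing $A$ as a vector of length $dn$, define

$$\mathcal H(m,v)=\min\{H_v(A)/m,\ H_{mv}(y)\}$$

for nonnegative streams, and $\mathcal H(m,v)=H_v(A)/m$ for signed streams. Let $\mathsf B$ stand for $\mathsf B^+$ or $\mathsf B^\pm$, respectively.

**Lemma 9.** *Suppose that a column has profile $(m,v)$, where $m$ is a power of two and $\mathcal H(m,v)\le s$. Then FindCol$(s)$ lists it with high probability.*

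*Proof.* If $A$ is nonnegative, the column's sum is at least $mv$. So Lemma 1 settles the case $H_{mv}(y)\le s$.

Suppose instead that $H_v(A)\le ms$. By inclusion–exclusion, a row sample contains one of $m$ specified large entries with probability at least $1/2-1/8$. By Markov's inequality, the sampled entries have $H_v\le4s$ with probability at least $7/8$. Both events hold with probability at least $1/4$, and Lemma 1 then applies. With high probability this happens for one of the $O(\ell)$ samples. ∎

**Lemma 10.** *If $A\ne0$, $1\le m\le d$ and $v>0$, then $\mathcal H(m,v)\le\mathsf B\big(mv^p/Q(A)\big)$.*

*Proof.* Put $\tau=mv^p/Q(A)$, and let $\rho\in\{1,\kappa\}$. Since $p\rho\le2$, we have $\min\{1,z^2\}\le|z|^{p\rho}$. Since $1\le\rho\le q$, Hölder's inequality gives $\sum_jf_j^\rho\le n^{1-\rho/q}Q(A)^\rho$. Therefore

$$\frac{H_v(A)}m\le\frac1{mv^{p\rho}}\sum_jf_j^\rho\le\frac{n^{1-\rho/q}\,m^{\rho-1}}{\tau^\rho}.$$

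This proves the signed case.

In the nonnegative case we also have $y_j^p\le\max\{1,d^{p-1}\}f_j$. The same calculation gives

$$H_{mv}(y)\le\frac{n^{1-\kappa/q}}{\tau^\kappa}\big(\max\{1,d^{p-1}\}\,m^{1-p}\big)^\kappa.$$

For $p\le1$, we have $\min\{m^{\kappa-1},m^{(1-p)\kappa}\}\le d^\gamma$. For $p>1$, the function $m^{\kappa-1}$ is nondecreasing and $(d/m)^{(p-1)\kappa}$ is decreasing. They meet at the value $d^\gamma$, so their minimum is at most $d^\gamma$. ∎

### 5.2 Estimating $F_{p,q}$

Draw sets of columns $J_0,\dots,J_r$ as in Section 2. Let $A^{(a)}$ be $A$ with the columns outside $J_a$ set to zero. The first pass runs an independent copy of FindCol$(s)$ on every $A^{(a)}$. The second pass estimates $f_j$ for the listed columns.

**Small relative error.** Apply Lemma 2 with $x_j=f_j^q$ and $\eta=(\epsilon/(20r))^2$. Suppose that $j\in J_a$ and $f_j^q>\eta\,Q(A^{(a)})^q$. By (6) and Lemma 10, applied to $A^{(a)}$, this column has a profile with

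$$\mathcal H(m,v)\le\mathsf B(\eta^{1/q}/L')\le\mathsf B(1)\,(L')^q/\eta.$$

By Lemma 9, it suffices to take $s=\tilde O(\epsilon^{-2}\mathsf B(1))$.

Suppose in addition that $p\le1$, $q\le2$ and the final entries lie in $\{0,\dots,M\}$. Then every column satisfies $f_j\le y_j\le M^{1-p}f_j$. For a column $j$ as above, the column sums $y$ of $A^{(a)}$ satisfy

$$H_{f_j}(y)\le\sum_{j'}(y_{j'}/f_j)^q\le M^{(1-p)q}/\eta.$$

By Lemma 1, it then also suffices to take $s=\lceil M^{(1-p)q}/\eta\rceil$.

**Large approximation factors.** Let $\beta'\ge1$ and $s=\lceil2\mathsf B(\beta')\rceil$. FindCol may now miss an important column. In that case, Lemma 10 will certify that the moment is large.

For each level $a<r$ and each pair $(m,v)$ of powers of two, use Lemma 3 on $A^{(a)}$ to compute $\hat{\mathcal H}(m,v)\in[\mathcal H(m,v)/2,\mathcal H(m,v)]$. Let $V_a$ be the largest of the following numbers, or zero if there are none:

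- the estimates $\hat f_j\in[f_j/2,f_j]$ of the listed columns $j\in J_a$;
- the numbers $mv^p/\beta'$ for which $\hat{\mathcal H}(m,v)>\mathsf B(\beta')$.

**Lemma 11.** *With high probability, $\max_{j\in J_a}f_j/(2L'\beta')\le V_a\le Q(A^{(a)})$ for every $a$.*

*Proof.* The case $A^{(a)}=0$ is immediate. If $\hat{\mathcal H}(m,v)>\mathsf B(\beta')$, then Lemma 10 gives $\mathsf B(mv^p/Q(A^{(a)}))>\mathsf B(\beta')$. Since $\mathsf B$ is decreasing, $mv^p/\beta'<Q(A^{(a)})$. Also $\hat f_j\le Q(A^{(a)})$. This proves the upper bound.

For the lower bound, give the largest column the profile from (6). If $\mathcal H(m,v)\le2\mathsf B(\beta')$, the column is listed, and $V_a\ge f_j/2$. Otherwise $\hat{\mathcal H}(m,v)>\mathsf B(\beta')$, and $V_a\ge f_j/(L'\beta')$. ∎

The algorithm returns $\hat F=\max_{a<r}2^aV_a^q/(20r)$. The sum $\sum_{a<r}2^aQ(A^{(a)})^q$ has expectation $rF_{p,q}(A)$. So $\hat F\le F_{p,q}(A)$ with probability at least $0.94$.

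For the other direction, sort the columns by $f_j$ and group their ranks dyadically. For some $a$, at least $2^a$ columns satisfy $f_j^q\ge F_{p,q}(A)/(2^a\ell)$. By Chebyshev's inequality, one of them lies in $J_{\max\{0,a-5\}}$ with probability at least $31/32$. In that case Lemma 11 gives

$$\hat F\ge\frac{F_{p,q}(A)}{640\,r\ell\,(2L'\beta')^q}.$$

The algorithm is therefore $O(\ell^3\beta')$-accurate. Given $\beta\ge2$, we take $\beta'=\beta/\Theta(\ell^3)$ if this is at least one. Otherwise $\beta=\tilde O(1)$, and we rescale the estimator for relative error $1/3$. This establishes the matching upper bounds.

**Theorem 3.** *Fix $p\in[0,2]$ and $q>1$. Let $\mathsf B=\mathsf B^+$ for nonnegative streams and $\mathsf B=\mathsf B^\pm$ for signed streams. There are two-pass algorithms for $F_{p,q}$ with the following guarantees.*

*(a) For $\beta\ge2$, a $\beta$-accurate estimate takes $\tilde O(1+\mathsf B(\beta))$ space.*

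*(b) For $0<\epsilon<1$, relative error $\epsilon$ with probability at least $3/4$ takes $\tilde O(\epsilon^{-O(1)}\mathsf B(1))$ space.*

*(c) If $p\le1$, $q\le2$ and the final entries lie in $\{0,\dots,M\}$, then $\mathsf B(1)$ in (b) can be replaced by $\min\{\mathsf B^+(1),M^{(1-p)q}\}$.* ∎

**Remaining questions.** We have not determined the exact dependence on $\epsilon$, or the one-pass complexity on nonnegative streams for polynomially large $\beta$. The lower bounds use deletions, and they pass through polynomially large intermediate entries. In particular, the entry bounds in Theorem 2(b) and (c) concern only the final matrix. We do not know whether Theorem 2(c) remains true when the entries must stay below $M$ throughout the stream.
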